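\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Clin}{\mathcal{C}_{\mathrm{lin}}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sN}{\mathsf{N}}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{A Product Law for Exact Repair in\\ Clustered Distributed Storage with Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact repair is studied in a clustered storage system with node size $\alpha$, in which both the intra-cluster repair bandwidth $\gamma_I$ and the cross-cluster repair bandwidth $\gamma_c$ are limited. Each helper cluster has a relay that combines the data of its nodes at no charge. The capacity of linear codes is determined over the whole range of the three resources when the data collector misses one node, or as many nodes as one cluster holds. In the first case the redundant fraction of the storage is at least $1/((1+\gamma_I/\alpha)(1+\gamma_c/\alpha))$, with equality when both ratios are integers, and nonlinear codes obey the same bound up to a factor $8/9$. For arbitrary codes and a general number $k$ of contacted nodes, the gap between $k\alpha$ and the capacity is determined to first order in a high-rate limit with large total bandwidths and small individual messages. The results extend to hierarchies of any depth $h$. In the same limit, with one node missing, exact repair needs $(h+1)!$ times the redundancy of functional repair, which is a factor of six for clustered storage.
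\end{abstract}

\section{Introduction}

Data centers protect files by erasure coding, and every lost node has to be rebuilt over the network. Dimakis et al.\ \cite{dimakis} found the trade-off between node size and repair traffic for \emph{functional} repair, where the new node need not store what the old one did. A system that keeps a fixed code needs \emph{exact} repair, for which their min-cut bound is generally not attainable.

Sohn, Choi, Yoon and Moon \cite{sohn} pointed out that a system built from racks has three resources: the node size $\alpha$, the intra-cluster repair bandwidth $\gamma_I$ and the cross-cluster repair bandwidth $\gamma_c$. They obtained the functional-repair capacity and showed that one bandwidth can be exchanged for the other. This paper asks for the rate of that exchange under exact repair. Unlike \cite{sohn}, and following \cite{hu,hou,pam}, we let a relay in each helper cluster combine data before they cross the expensive link.

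\hspace*{6pt}\textit{Main Contributions:} Let $n$ nodes form clusters of size $n_I$, and let any $k$ nodes recover the file. For exact repair with relays we prove the following.

First, for $k=n-1$ and $k=n-n_I$, we determine the capacity of linear codes for all $(\alpha,\gamma_I,\gamma_c)$ (Theorem~\ref{thm:linear}). For $k=n-1$ the answer gives a \emph{product law}: a linear code storing a file of size $\cM$ satisfies
\begin{equation}\label{eq:intro}
\Bigl(1-\frac{\cM}{n\alpha}\Bigr)\Bigl(1+\frac{\gamma_I}{\alpha}\Bigr)\Bigl(1+\frac{\gamma_c}{\alpha}\Bigr)\ge 1,
\end{equation}
and equality is attained when $\gamma_I/\alpha$ and $\gamma_c/\alpha$ are integers.

Second, we give a converse for arbitrary codes and every $k\ge 2n_I$ (Theorem~\ref{thm:finite}). It implies that for $k=n-1$ every code satisfies (\ref{eq:intro}) with $8/9$ in place of $1$.

Third, we find the asymptotic capacity $\cC$ of arbitrary codes for general $k$ (Theorem~\ref{thm:asym}). Suppose that $\gamma_I/\alpha$ and $\gamma_c/\alpha$ tend to infinity, that each single message has size $o(\alpha)$, and that $(1-k/n)\gamma_c/\alpha\to x<1$. These conditions force $k/n\to1$. Then
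\[
k\alpha-\cC\sim\frac{n\alpha^3}{\gamma_I\gamma_c}\times
\begin{cases}1-x,& x\le 1/2,\\ 4x(1-x)^2,& x\ge 1/2.\end{cases}
\]
The endpoint $x=1$ corresponds to minimum storage. All three theorems are proved for hierarchies of arbitrary depth. The exact capacity of a finite system is left open for nonlinear codes, and for linear codes with general $k$.

\hspace*{6pt}\textit{Related works:} Without clusters and with $k=n-1$, the layered codes of \cite{layered} were shown to be optimal among linear codes in \cite{emt,pk,duursma}. Tian recently proved their optimality among all codes \cite{tianall} and determined the linear trade-off for every $k$ \cite{tianlin}. These results concern a single kind of bandwidth. For clusters without relays, exact-repair codes at extreme points of the trade-off appear in \cite{sohncodes}. Work on rack-aware codes \cite{hu,hou,chenbarg} allows relays but treats intra-cluster traffic as free. Prakash, Abdrashitov and M\'edard \cite{pam} bound the intra-cluster traffic needed to reach the functional-repair capacity when the collector reads whole clusters. To our knowledge, no exact-repair trade-off with relays and with both bandwidths limited has been determined before.

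Several ideas are borrowed. The counting step of Lemma~\ref{lem:split} is a weighted, dual form of the deletion inequality in \cite[Lemma~3]{tianlin}. There it is applied to repair packets; here it is applied to parity checks, and the weights let it pass from one level to the next. Lemma~\ref{lem:copy} builds on the use in \cite{tianall} of conditional copies \cite{zy} together with the ordered repair bound of \cite{duursma}. The construction combines layering \cite{layered} with the device of coding only sums of nodes across clusters \cite{pam}.

\hspace*{6pt}\textit{Organization:} Section~II collects known tools, and Section~III defines the model. Linear codes are treated in Section~IV and arbitrary codes in Section~V. Section~VI compares the results with functional repair and with repair without relays. Section~VII concludes.

\section{Background}

We write $[N]=\{1,\dots,N\}$ and $y_+=\max\{y,0\}$.

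\subsection{Minimum-Storage Regenerating Codes}

For $L'>m'\ge1$ and every sufficiently large finite field, there is a linear maximum-distance-separable (MDS) code with $L'$ vector symbols, $m'$ of them redundant, with the following property \cite{yebarg}. Any symbol can be rebuilt exactly from linear functions of the other $L'-1$ symbols, each function having $1/m'$ of the size of a symbol. We call it the $(L',m')$ minimum-storage regenerating (MSR) code. For $m'=1$ we use the single parity-check code, and we also allow $L'=1$, which gives the zero code.

\subsection{Costs and Polynomial Bases}

Let $V$ be a finite-dimensional space over a field $\F$. A \emph{cost} on $V$ is a map $f:V\setminus\{0\}\to[0,\infty)$ such that $V_{\le t}=\{0\}\cup\{y:f(y)\le t\}$ is a subspace for every $t$. Choose a basis $(e_i)$ such that every $V_{\le t}$ is spanned by part of it. The multiset of the numbers $f_i=f(e_i)$ is the \emph{spectrum} of $f$. For a subspace $D$, let $f[D]$ be the sum of the spectrum of $f$ restricted to $D$. It equals the least total cost of a basis of $D$.

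Fix a price $\pi>0$. The weight of a polynomial $p=\sum_j p_jz^j\in V[z]$ is
\[
\wt(p)=\max\{f(p_j)+\pi j: p_j\ne0\}.
\]
Order the monomials $z^je_i$ by weight, breaking ties by $i$. This order is preserved by multiplication by $z$, and each monomial has finitely many predecessors. For $\F$-subspaces $\sK'\subseteq\sK''$ of $V[z]$, the dimension of $\sK''/\sK'$ is therefore the number of leading monomials of $\sK''$ that are not leading monomials of $\sK'$. This observation and repeated cancellation of leading terms give the following standard fact on reduced bases (cf.\ \cite{forney}).

\begin{prop}\label{prop:basis}
Let $\sK\subseteq V[z]$ be an $\F[z]$-submodule of finite codimension. Let $w_i$ be the least integer such that $z^{w_i}e_i$ is the leading monomial of some $g_i\in\sK$. Then $\wt(g_i)=f_i+\pi w_i$, the codimension of $\sK$ is $\sum_iw_i$, and every nonzero $p\in\sK$ is an $\F[z]$-combination of those $g_i$ with $\wt(g_i)\le\wt(p)$.
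\end{prop}

\section{System Model}

\subsection{Clustered Storage with Relays}

The storage nodes are the leaves of a rooted tree of depth $h\ge2$. Each vertex at depth $\ell-1$ has $n_\ell\ge2$ children, so $n=n_1\cdots n_h$. The $L=n_1$ children of the root are the \emph{clusters}, and each holds $n_I=n/L$ nodes. For a vertex $u$, let $X_u$ denote the contents of all nodes below $u$.

A uniformly distributed file of entropy $\cM$ is encoded so that each node $v$ stores a function $X_v$ of the file with $H(X_v)\le\alpha$. The contents of any $k$ nodes must determine the file.

The \emph{level-$\ell$ helpers} of a node $v$ are the $n_\ell-1$ siblings of its ancestor at depth $\ell$, where $v$ is its own ancestor at depth $h$. When $v$ fails, each level-$\ell$ helper $s$ sends a function of $X_s$ with entropy at most $\beta_\ell$. These messages must determine $X_v$. The work of the relay, which computes the message from $X_s$, is not charged. Throughout, $0\le\beta_\ell\le\alpha$, and
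\[
\gamma_\ell=(n_\ell-1)\beta_\ell,\qquad r_\ell=\gamma_\ell/\alpha .
\]
Clustered storage is the case $h=2$, with $\gamma_c=\gamma_1$ and $\gamma_I=\gamma_2$.

\subsection{Problem Formulation}

The \emph{capacity} $\cC$ is the supremum of those $\cM$ for which a code exists after $\cM$, $\alpha$ and all $\beta_\ell$ are multiplied by a common positive factor. The \emph{linear capacity} $\Clin$ is defined in the same way with all maps linear over a finite field. Our aim is to find the loss $k\alpha-\cC$ relative to an MDS code.

We allow $k=n$. Since a missing node can be repaired from the others, $k=n$ and $k=n-1$ admit the same codes and have the same capacity.

\section{Linear Capacity of Clustered Storage}

The converse assigns to each parity check a cost that stands for the traffic needed to evaluate it. Lemma~\ref{lem:split} passes these costs down the tree, and Lemma~\ref{lem:code} supplies matching codes.

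\subsection{Parity-Check Spaces}

Consider a linear code, with sizes measured in field symbols. By taking copies and padding with zeros, we may assume that $\alpha$ is an integer and $X_v\in\F^\alpha$. Extending the field changes no rank, so assume $|\F|\ge\max_\ell n_\ell$.

Let $P$ be the dual code, of dimension $n\alpha-\cM$, and let $P_u$ be its projection on the coordinates below $u$. The repair of $v$ is an identity $X_v=\sum_s\Psi_sX_s$, where $\Psi_s$ has rank at most $\beta_\ell$ for a level-$\ell$ helper $s$. Its $\alpha$ rows span a subspace $D^v\subseteq P$. This subspace projects isomorphically onto $P_v=\F^\alpha$, and its projection on any level-$\ell$ helper has dimension at most $\beta_\ell$.

\subsection{Two Lemmas for the Linear Capacity}

For a space $V$ with spectrum $(f_i)$ and a function $\psi$, write $\psi\langle V\rangle=\sum_i\psi(f_i)$.

\begin{lemma}\label{lem:split}
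Let $V$ have a cost $f$ with spectrum $(f_i)$. Let $\rho_c:V\to V_c$, $c\in[N]$, be surjective linear maps, where $N\le|\F|$, and let $\pi>0$. Then there are costs $f^c$ on $V_c$ and integers $0\le w_i\le N$ with $\sum_iw_i=\sum_c\dim V_c$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\rho_c$ is injective on a subspace $D\subseteq V$, then
\[
f^c[\rho_cD]\le f[D]+\pi\sum_{a\ne c}\dim\rho_aD .
\]
\item[(b)] For every nonincreasing function $\psi$,
\[
\sum_c\psi\langle V_c\rangle\le\sum_{i:\,w_i\ge1}w_i\,\psi\bigl(f_i+\pi(w_i-1)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose distinct $z_1,\dots,z_N\in\F$ and consider the evaluation map
\[
\mathrm{ev}:V[z]\to\bigoplus_aV_a,\qquad p\mapsto\bigl(\rho_a(p(z_a))\bigr)_a .
\]
It is onto by Lagrange interpolation. Its kernel $\sK$ is thus a submodule of codimension $\sum_a\dim V_a$. Take $w_i$ and $g_i$ from Proposition~\ref{prop:basis}. We have $w_i\le N$ because $\prod_a(z-z_a)e_i\in\sK$. Define
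\begin{align*}
\sK_c&=\{p:\rho_a(p(z_a))=0\text{ for all }a\ne c\},\\
f^c(y)&=\min\{\wt(p):p\in\sK_c,\ \rho_c(p(z_c))=y\}.
\end{align*}
The sublevel sets of $f^c$ are linear images of subspaces, so $f^c$ is a cost.

(a) The submodule $\sK_c\cap D[z]$ has codimension $\sum_{a\ne c}\dim\rho_aD$ in $D[z]$. By Proposition~\ref{prop:basis} applied to $D$, it has $\dim D$ generators whose weights add up to the right-hand side of (a). It contains $\prod_{a\ne c}(z-z_a)\,y$ for every $y\in D$, so the values of the generators at $z_c$ form a basis of $D$. Their images under $\rho_c$ form a basis of $\rho_cD$, and the cost of each image is at most the weight of its generator.

(b) Fix $t$ and let $I=\{i:f_i+\pi(w_i-1)\le t\}$. Let $\sK'$ be the $\F[z]$-span of $\{g_i\}_{i\in I}$. Let $\sN\supseteq\sK'$ consist of all $p\in V[z]$ such that $qp\in\sK'$ for some nonzero $q\in\F[z]$. The leading monomials of multiples of different $g_i$ involve different $e_i$ and cannot cancel. Hence every leading monomial of $\sN$ has the form $z^je_i$ with $i\in I$, and
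\[
\dim\sN/\sK'\le\sum_{i\in I}w_i .
\]
If $p\in\sK_c$ and $\wt(p)\le t$, then $(z-z_c)p$ lies in $\sK$ and has weight at most $t+\pi$. It lies in $\sK'$ by Proposition~\ref{prop:basis}, so $p\in\sN$. Thus $\mathrm{ev}(\sN)$ contains $\bigoplus_c(V_c)_{\le t}$. Since $\mathrm{ev}(\sK')=0$,
\[
\sum_c\dim(V_c)_{\le t}\le\sum_{i:\,f_i+\pi(w_i-1)\le t}w_i\qquad\text{for all }t.
\]
Compare the union of the spectra of the $V_c$ with the multiset containing $w_i$ copies of $f_i+\pi(w_i-1)$ for each $i$. They have the same size. By the last inequality, after sorting, each entry of the first is at least the corresponding entry of the second. This proves (b).
\end{proof}

\begin{lemma}\label{lem:code}
Let $0\le m<L$, $k\le(L-m)n_I$ and $m'=\max\{m,1\}$. Let $m'<L'\le L$, or $L'=m'=1$. Let $w_\ell\in[n_\ell]$ for $\ell\ge2$, and put $t=w_2\cdots w_h$. Over every sufficiently large field there is a linear code with $r_1=(L'-1)/m'$, $r_\ell=w_\ell-1$ for $\ell\ge2$, and
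\begin{equation}\label{eq:code}
k\alpha-\cM\le\frac{n\alpha}{t}\Bigl(\frac{m'}{L'}-\frac mL\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Outer code.} Place an independent copy of the $(L',m')$ MSR code on every $L'$-subset of $[L]$. This gives a code with $L$ symbols of a common size $a$ and with dimension $La(1-m'/L')$. A symbol is repaired with total download $a(L'-1)/m'$, shared equally by the other symbols. Any $L-m$ symbols determine the codeword. Hence any $j\le L-m$ symbols have rank at least $ja-\delta$, where
\[
\delta=La\,(m'/L'-m/L).
\]

\emph{Blocks.} Inside a cluster, select $w_2$ children, then $w_3$ children of each selected vertex, and so on. Call the resulting set of $t$ nodes a \emph{block}, and let $N$ be the number of blocks in a cluster. Each node lies in $Nt/n_I$ blocks and stores a vector of $\F^a$ for each of them, so $\alpha=aNt/n_I$. Let $\Sigma_b$ be the $a\times N$ matrix whose columns are the sums of these vectors over the blocks of cluster $b$. Choose invertible $N\times N$ matrices $\Lambda_b$ and write $\Sigma_b=Y_b\Lambda_b$. We require that, for each $j\in[N]$, the $j$th columns of $Y_1,\dots,Y_L$ form an outer codeword.

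\emph{Repair.} Let $v$ lie in block $B$ of cluster $b$, and let $y$ be column $B$ of $\Lambda_b$. Then $(Y_{b'}y)_{b'\in[L]}$ is an outer codeword, and its $b$th symbol is the sum over $B$. The other clusters repair this symbol. For each $\ell\ge2$, the $w_\ell-1$ level-$\ell$ helpers that meet $B$ send their partial sums over $B$. Subtraction returns the vector of $v$. Doing this for all blocks containing $v$ gives the stated bandwidths, and by symmetry all helpers of one level carry the same load.

\emph{Data collection.} Fix $k$ nodes, $k_b$ of them in cluster $b$. Let $\mathcal B_b$ be the set of blocks of cluster $b$ that they contain entirely. Counting incidences gives $|\mathcal B_b|\le Nk_b/n_I$, so $\sum_b|\mathcal B_b|\le N(L-m)$. Only block sums are constrained. The rank of the $k$ nodes is therefore $k\alpha-a\sum_b|\mathcal B_b|$ plus the joint rank of the sums over the blocks in the sets $\mathcal B_b$.

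Suppose first that the $\Lambda_b$ are permutation matrices which assign the blocks of $\mathcal B_1,\mathcal B_2,\dots$ to consecutive column indices modulo $N$. Each of the $N$ outer codewords is then observed in at most $L-m$ distinct positions, so the rank is at least $k\alpha-N\delta$. A minor witnessing this is a nonzero polynomial in the entries of the $\Lambda_b$. Over a large field, one choice of invertible matrices therefore gives this rank for all sets of $k$ nodes at once. A generic subcode of dimension $(k\alpha-N\delta)_+$ is then determined by any $k$ nodes, and it inherits the repair scheme. Finally, $N\delta$ equals the right-hand side of (\ref{eq:code}).
\end{proof}

\subsection{Main Theorem: Capacity of Linear Codes}

\begin{theorem}\label{thm:linear}
Let $m\in\{0,1\}$ and $k=n-mn_I$. For $\bm w\in[n_1]\times\dots\times[n_h]$ put
\[
\varepsilon(\bm w)=\frac{1-mw_1/L}{w_1w_2\cdots w_h}.
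\]
Then
\begin{equation}\label{eq:linear}
\Clin=k\alpha-n\alpha\min_{p}\sum_{\bm w}p(\bm w)\,\varepsilon(\bm w),
\end{equation}
where $p$ ranges over the probability distributions with $\sum_{\bm w}p(\bm w)(w_\ell-1)\le r_\ell$ for every $\ell$. The value for $m=0$ is also the linear capacity for $k=n-1$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:code} with $L'=w_1$ gives a code with $r_\ell=w_\ell-1$ and loss at most $n\alpha\,\varepsilon(\bm w)$. Giving it a fraction $p(\bm w)$ of every node proves achievability.

For the converse, fix prices $\pi_1,\dots,\pi_h>0$ and put
\[
\lambda=\min_{\bm w}\Bigl\{\varepsilon(\bm w)+\sum_\ell\pi_\ell(w_\ell-1)\Bigr\}.
\]
By linear programming duality and continuity in the prices, it suffices to show
\begin{equation}\label{eq:dual}
k\alpha-\cM\ge n\Bigl(\lambda\alpha-\sum_\ell\pi_\ell\gamma_\ell\Bigr).
\end{equation}

Give $P$ the zero cost. Going down the tree, apply Lemma~\ref{lem:split} at each vertex $u$ of depth $\ell-1$, with $V=P_u$, the projections onto its children, and price $\pi_\ell$. This puts a cost $f^u$ on every $P_u$. Apply part (a) to the projections of $D^v$ along the path from the root to a node $v$. It gives $f^v[P_v]\le\sum_\ell\pi_\ell\gamma_\ell$.

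Define nonnegative nonincreasing functions by
\[
\psi_h(y)=(\lambda-y)_+,\qquad
\psi_{\ell-1}(y)=\max_{w\in[n_\ell]}w\,\psi_\ell\bigl(y+\pi_\ell(w-1)\bigr).
\]
Then $\psi_h\langle P_v\rangle\ge\lambda\alpha-\sum_\ell\pi_\ell\gamma_\ell$ for each node $v$. By part (b), a vertex $u$ of depth $\ell-1$ with children $c$ satisfies $\sum_c\psi_\ell\langle P_c\rangle\le\psi_{\ell-1}\langle P_u\rangle$. Hence the right-hand side of (\ref{eq:dual}) is at most $\sum_b\psi_1\langle P_b\rangle$, summed over the clusters.

By the choice of $\lambda$, every $w_1\in[L]$ satisfies
\[
w_1\psi_1\bigl(\pi_1(w_1-1)\bigr)
=\max_{w_2,\dots,w_h}w_1\cdots w_h\Bigl(\lambda-\sum_\ell\pi_\ell(w_\ell-1)\Bigr)_+\le1-\frac{mw_1}{L}.
\]
At the root, Lemma~\ref{lem:split} produces $\dim P$ integers between $0$ and $L$ with sum $\sum_b\dim P_b$. Part (b) therefore gives
\[
\sum_b\psi_1\langle P_b\rangle\le\dim P-\frac mL\sum_b\dim P_b .
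\]
For $m=0$ this is $n\alpha-\cM$. For $m=1$, the number $\dim P-\dim P_b$ is the dimension of the space of parity checks supported outside cluster $b$. The $k$ nodes outside that cluster have rank $\cM$, so this dimension is $k\alpha-\cM$. In both cases (\ref{eq:dual}) follows.
\end{proof}

The theorem also settles the variant in which any $d<L$ other clusters must be able to serve as the level-$1$ helpers, with $\gamma_1=d\beta_1$ and $k=dn_I$. Its linear capacity is that of the system with $d+1$ clusters and $m=1$. The converse follows by restriction to $d+1$ clusters. For achievability, use a determinant code \cite{det} as the outer code in Lemma~\ref{lem:code}. For $2\le w_1\le d+1$, this code has $L$ symbols of size $a$ and dimension $a(d+1)(1-1/w_1)$. Any $d$ symbols determine the codeword and repair any other symbol with total download $a(w_1-1)$.

\subsection{Relationship between Redundancy and Bandwidths}

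\begin{corollary}\label{cor:product}
For $k=n-1$,
\[
1-\frac{\Clin}{n\alpha}\ge\prod_{\ell=1}^h\frac1{1+r_\ell},
\]
with equality when all $r_\ell$ are integers.
\end{corollary}

\begin{proof}
The function $1/(w_1\cdots w_h)$ is convex and decreasing on the positive orthant. Apply Jensen's inequality to (\ref{eq:linear}) with $m=0$. For integer $r_\ell$, take $p$ concentrated at $w_\ell=1+r_\ell$.
\end{proof}

\section{Capacity of Arbitrary Codes}

A nonlinear code has no parity-check space. In its place we use side information that improves with a parameter $\lambda$, and we record how much it reveals.

\subsection{Side Information and Deficiency}

In this section a \emph{subtree} $u$ is either a vertex with all its descendants, or the root with at least two of its clusters retained. Let $A_u$ be $\alpha$ times its number of nodes. For a node $v$ of $u$, let $U_{u,v}$ collect the messages sent to $v$ by helpers outside $u$.

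\begin{definition}
A \emph{side-information family} for $u$ consists of finite random variables $E(\lambda)$, $\lambda>0$, each jointly distributed with the file, with two properties. The joint law changes at finitely many $\lambda$ in each bounded interval. For $\lambda'<\lambda$, the channel from $X_u$ to $E(\lambda')$ is a degraded version of the channel from $X_u$ to $E(\lambda)$. The \emph{deficiency} of the family is
\[
J(\lambda)=A_u-H(X_u\mid E(\lambda))\quad(\lambda>0),\qquad J(\lambda)=0\quad(\lambda\le0).
\]
Its \emph{charge} up to $T>0$ is
\[
\kappa(T)=\frac1\alpha\max_v\int_0^TI(U_{u,v};X_u\mid E(\lambda))\,d\lambda ,
\]
where $v$ ranges over the nodes of $u$.
\end{definition}

The function $J$ is nondecreasing. For $j\ge1$ define
\begin{equation}\label{eq:phi}
\Phi_j[J](T)=\int(T-y)_+^j\,dJ(y)=j\int_0^T(T-\lambda)^{j-1}J(\lambda)\,d\lambda ,
\end{equation}
which is zero for $T\le0$.

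\subsection{Two Lemmas for Arbitrary Codes}

Let $u$ have children $c=0,\dots,N-1$ at depth $\ell$, a family $E$, and a price $\pi>0$. Define recursively, for $\lambda>0$,
\begin{equation}\label{eq:child}
E_c(\lambda)=\bigl(E(\lambda),\,X_{c+1},\dots,X_{N-1},\,Z_0(\lambda-\pi),\dots,Z_c(\lambda-\pi)\bigr).
\end{equation}
Here $Z_a(\mu)$ is constant for $\mu\le0$. For $\mu>0$ it is obtained by passing $X_a$, with fresh independent randomness, through the channel from $X_a$ to $E_a(\mu)$. Thus $(X_a,Z_a(\mu))$ and $(X_a,E_a(\mu))$ have the same law.

By induction on $\lceil\lambda/\pi\rceil$, the components of (\ref{eq:child}) can be degraded separately to produce the law belonging to any $\lambda'<\lambda$. Hence $E_c$ is a side-information family for $c$. Denote its deficiency and charge by $J_c$ and $\kappa_c$.

\begin{lemma}\label{lem:copy}
The families (\ref{eq:child}) satisfy
\begin{align}
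\sum_cJ_c(\lambda)&\le\sum_{i\ge0}J(\lambda-i\pi),\label{eq:def}\\
\kappa_c(T)&\le\kappa(T)+\pi c\beta_\ell/\alpha.\label{eq:charge}
\end{align}
\end{lemma}

\begin{proof}
Fix $\lambda>0$, and abbreviate $E=E(\lambda)$, $Z_a=Z_a(\lambda-\pi)$ and $Z=(Z_a)_a$. Given $X_{>c}$, the variables $Z_{>c}$ are independent of everything else. The chain rule therefore gives
\begin{equation}\label{eq:chain}
\sum_cH(X_c\mid E_c(\lambda))=H(X_u\mid E,Z).
\end{equation}
The channels producing the $Z_c$ act independently, so
\[
I(X_u;Z\mid E)\le\sum_cI(X_c;Z_c)\le\sum_cJ_c(\lambda-\pi).
\]
Hence $\sum_cJ_c(\lambda)\le J(\lambda)+\sum_cJ_c(\lambda-\pi)$, and iteration proves (\ref{eq:def}).

Next let $v$ lie below $c$. Let $S_a$ be the message from child $a$ to $v$, and put $S=(S_a)_{a<c}$, $U=U_{u,v}$ and $Y=E_c(\lambda)$. The messages from children $a>c$ are functions of $Y$. Thus
\begin{align*}
I(U_{c,v};X_c\mid Y)&=I(U,S;X_u\mid Y)-I(U,S;X_{<c}\mid Y,X_c)\\
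&\le I(U;X_u\mid Y)+H(S\mid Y)-H(S\mid Y,X_c).
\end{align*}
The first term is at most $I(U;X_u,Z\mid E)=I(U;X_u\mid E)$. The second is at most $\sum_{a<c}H(S_a\mid Z_a(\lambda-\pi))$. Expanding the third in decreasing order of $a$ gives
\[
H(S\mid Y,X_c)\ge\sum_{a<c}H(S_a\mid E,X_{>a},Z_{\le c})
=\sum_{a<c}H(S_a\mid E_a(\lambda))=\sum_{a<c}H(S_a\mid Z_a(\lambda)),
\]
where the last step uses that $S_a$ is a function of $X_a$. Now integrate over $0<\lambda\le T$. For each $a<c$, the integral of $H(S_a\mid Z_a(\lambda-\pi))-H(S_a\mid Z_a(\lambda))$ telescopes to at most $\pi H(S_a)\le\pi\beta_\ell$. This proves (\ref{eq:charge}).
\end{proof}

The charge in (\ref{eq:charge}) depends on the position of the child. The next lemma exploits this by choosing the prices inside each subtree according to its charge. For $j\ge1$ and $\omega\ge1$ put
\[
\eta_j(\omega)=\max\Bigl\{2\Bigl(\frac j{j+1}\Bigr)^j,\ \Bigl(1-\frac1{2\omega}\Bigr)^j\Bigr\},
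\qquad
Q_j=\prod_{i=1}^j\frac{\eta_i(1+r_{h+1-i})}{1+r_{h+1-i}},
\]
with $Q_0=1$. Note that $\eta_1=1$, $\eta_2\ge8/9$, and $\eta_j(\omega)\to1$ as $\omega\to\infty$.

\begin{lemma}\label{lem:moment}
Let $u$ be a subtree of height $j$ with a side-information family. If $T>0$ and $\kappa(T)\le\bar\kappa$, then
\[
\Phi_{j+1}[J](T)\ge A_uQ_j\,(T-\bar\kappa)_+^{j+1}.
\]
\end{lemma}

\begin{proof}
We may assume $\sigma=T-\bar\kappa>0$. If $j=0$, then $u$ is a node $v$ and $U_{v,v}$ determines $X_v$. Hence $J(\lambda)=\alpha-I(U_{v,v};X_v\mid E(\lambda))$, and $\Phi_1[J](T)\ge\alpha\sigma$.

Let $j\ge1$, $\ell=h+1-j$ and $\omega=1+r_\ell$. Use (\ref{eq:child}) with $\pi=\zeta\sigma/\omega$, where $\zeta>0$ will be chosen below, and put $T'=T-\pi/2$. By (\ref{eq:phi}) and (\ref{eq:def}),
\begin{equation}\label{eq:hh}
\sum_c\Phi_j[J_c](T')\le\sum_{i\ge0}\Phi_j[J](T'-i\pi)\le\frac{\Phi_{j+1}[J](T)}{(j+1)\pi}.
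\end{equation}
The last step bounds the convex function $y_+^j$ at the midpoint of each interval of length $\pi$ by its mean over that interval.

Since $2\le N\le n_\ell$, we have $\beta_\ell/\alpha\le r_\ell/(N-1)$. By (\ref{eq:charge}) and induction,
\[
\Phi_j[J_c](T')\ge\frac{A_u}{N}Q_{j-1}\,\sigma^j(1-\zeta\mu_c)_+^j,
\qquad \mu_c=\frac1\omega\Bigl(\frac12+\frac{r_\ell\,c}{N-1}\Bigr).
\]
This also holds if $T'\le0$, when both sides vanish. Substituting in (\ref{eq:hh}),
\[
\Phi_{j+1}[J](T)\ge\frac{A_uQ_{j-1}\sigma^{j+1}}{\omega}\cdot\frac{(j+1)\zeta}{N}\sum_c(1-\zeta\mu_c)_+^j .
\]
It remains to make the last factor at least $\eta_j(\omega)$. The $\mu_c$ are symmetric about $1/2$. For $\zeta=2/(j+1)$, Jensen's inequality bounds the factor below by $2(j/(j+1))^j$. For $\zeta=1$, the factor equals $\frac{j+1}N\sum_c\mu_c^j$. Here $\mu_c\ge(1-\frac1{2\omega})\frac c{N-1}$, and the trapezoid rule gives
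\[
\sum_{c=0}^{N-1}\Bigl(\frac c{N-1}\Bigr)^j\ge\frac{N-1}{j+1}+\frac12\ge\frac N{j+1}.
\]
So the factor is at least $(1-\frac1{2\omega})^j$.
\end{proof}

\subsection{Main Theorems: Finite and Asymptotic Capacity}

For the converse proofs, put $m=L-\lfloor k/n_I\rfloor$ and $\Delta=k\alpha-\cM$. Any set $\mathcal A$ of $L-m$ clusters can be completed to a set of $k$ nodes. Hence
\begin{equation}\label{eq:recover}
H(X_{\mathcal A})\ge(L-m)n_I\alpha-\Delta .
\end{equation}

\begin{theorem}\label{thm:finite}
Let $2n_I\le k\le n$ and $m=L-\lfloor k/n_I\rfloor$. Then
\[
k\alpha-\cC\ge(L-m)n_I\alpha\Bigl(1-\frac{m\beta_1}\alpha\Bigr)_+^{h+1}\prod_{\ell=1}^h\frac{\eta_{h+1-\ell}(1+r_\ell)}{1+r_\ell}.
\]
In particular, for $h=2$ and $k=n-1$,
\[
1-\frac{\cC}{n\alpha}\ge\frac{8/9}{(1+\gamma_I/\alpha)(1+\gamma_c/\alpha)}.
\]
\end{theorem}

\begin{proof}
Let $u$ be the root with $L-m$ clusters retained, and let $E(\lambda)$ be constant. Then $J\le\Delta$ by (\ref{eq:recover}), so $\Phi_{h+1}[J](1)\le\Delta$. The messages from outside $u$ have entropy at most $m\beta_1$, so $\kappa(1)\le m\beta_1/\alpha$. Apply Lemma~\ref{lem:moment} with $T=1$. The last claim is the case $k=n$.
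\end{proof}

Define
\[
G_h(x)=\begin{cases}
1-x,&0\le x\le1/h,\\[2pt]
(h-1)\,x\left(\dfrac{h(1-x)}{h-1}\right)^{h},&1/h\le x\le1.
\end{cases}
\]

\begin{theorem}\label{thm:asym}
Fix $h\ge2$. Consider a sequence of systems in which $r_\ell\to\infty$ and $\beta_\ell/\alpha\to0$ for every $\ell$, and $(1-k/n)r_1\to x\in[0,1)$. Then
\[
k\alpha-\cC=\bigl(G_h(x)+o(1)\bigr)\frac{n\alpha}{r_1r_2\cdots r_h},
\]
and the same holds for $\Clin$.
\end{theorem}

\begin{proof}
Put $\theta=\beta_1/\alpha=r_1/(L-1)$. Whether $m$ is $(n-k)/n_I$ rounded down or up, we have $m\theta\to x$.

\emph{Achievability.} Here let $m=\lfloor(n-k)/n_I\rfloor$. All parameters chosen below are admissible in Lemma~\ref{lem:code} far enough along the sequence. If $x\le1/h$, take $L'=\lfloor m'r_1\rfloor+1$ and $w_\ell=\lfloor r_\ell\rfloor+1$. By (\ref{eq:code}) the loss is at most $n\alpha(1-mr_1/L)/(r_1\cdots r_h)$, as required.

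If $x>1/h$, put $\varphi=h(1-m\theta)/(h-1)$, which has a limit in $(0,1)$. Give a fraction $\varphi$ of every node to the code with $L'=\lceil L/h\rceil$ and $w_\ell=\lfloor r_\ell/\varphi\rfloor+1$. Give the rest to the code with $L'=L$ and all $w_\ell=1$, which has no loss and no traffic at levels $\ell\ge2$. The level-$1$ traffic divided by $\alpha$ is at most $(\varphi/h+1-\varphi)(L-1)/m=r_1$. The loss is at most $(h-1)m\theta\,\varphi^h\,n\alpha/(r_1\cdots r_h)$, as required.

\emph{Converse, step 1: two constraints on the clusters.} Now let $m=\lceil(n-k)/n_I\rceil$. Use (\ref{eq:child}) at the root with constant $E$ and $\pi=1$, numbering the clusters $b=0,\dots,L-1$. Each $J_b$ is constant on the intervals $(i-1,i]$. Thus $dJ_b$ is supported on the nonnegative integers, and $J_b(i)$ is the mass of $\{0,\dots,i-1\}$. By (\ref{eq:charge}) and Lemma~\ref{lem:moment},
\begin{equation}\label{eq:lower}
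\Phi_h[J_b](T)\ge A\,(T-b\theta)_+^h\quad\text{for all }T,\qquad A=n_I\alpha\,Q_{h-1}.
\end{equation}

We claim that also
\begin{equation}\label{eq:window}
\sum_{b\ge im}J_b(i)\le i\Delta\qquad(i=0,1,2,\dots).
\end{equation}
This is trivial if $i=0$ or $im\ge L$. Otherwise, split the clusters into
\[
\mathcal F=\{b<(i-1)m\},\qquad\mathcal O=\{(i-1)m\le b<im\},\qquad\mathcal R=\{b\ge im\},
\]
and write $Z_b=Z_b(i-1)$. As in (\ref{eq:chain}),
\begin{align*}
\sum_{b\in\mathcal R}H(X_b\mid E_b(i))&=H(X_{\mathcal R}\mid Z)\ge H(X_{\mathcal R}\mid X_{\mathcal F},Z_{\mathcal O},Z_{\mathcal R})\\
&\ge H(X_{\mathcal R}\mid X_{\mathcal F})-\sum_{b\ge(i-1)m}J_b(i-1).
\end{align*}
The set $\mathcal F\cup\mathcal R$ has $L-m$ clusters, so (\ref{eq:recover}) gives $H(X_{\mathcal R}\mid X_{\mathcal F})\ge|\mathcal R|n_I\alpha-\Delta$. Induction on $i$ proves (\ref{eq:window}).

\emph{Step 2: averaging over scales.} Fix $\xi\in(x,1)$. Eventually $m\theta\le\xi$. For $b\ge1$ put $s_b=b\theta/\xi$. An integer $i\le s_b$ satisfies $im\le b$ and $i\le r_1/\xi$. Multiply (\ref{eq:window}) by $\frac1i-\frac1{i+1}$ and sum over $1\le i\le r_1/\xi$. This gives
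\begin{equation}\label{eq:log}
\Delta\ln\Bigl(1+\frac{r_1}\xi\Bigr)\ge\sum_{b\ge1}\ \sum_{1\le i\le s_b}\frac{J_b(i)}{i(i+1)}
\ge\sum_{b\ge1}\int\Bigl(\frac1{y+1}-\frac1{s_b}\Bigr)_+dJ_b(y).
\end{equation}

\emph{Step 3: comparison with a power.} Put
\[
\xi_0=\min\{\xi,1/h\},\qquad\tau=\xi_0+h\xi_0(1-\xi_0),\qquad K=\frac{1/\xi_0-1}{(\tau-\xi_0)^h}.
\]
Then $\xi<\tau\le1$ and $\xi K(\tau-\xi)^h=G_h(\xi)$. Moreover,
\begin{equation}\label{eq:tangent}
(1/t-1)_+\ge K(\tau-t)_+^h\qquad(t>0).
\end{equation}
Indeed, on $(0,\tau)$ the derivative of $t(\tau-t)^h/(1-t)$ has the sign of $(t-\xi_0)(t-1-1/h+\xi_0)$. The maximum is therefore at $t=\xi_0$, where the value is $1/K$.

Use (\ref{eq:tangent}) with $t=(y+1)/s_b$, and then (\ref{eq:lower}) with $T=s_b\tau-1$. The $b$th integral in (\ref{eq:log}) is at least
\[
\frac K{s_b^{h+1}}\,\Phi_h[J_b](s_b\tau-1)\ge\frac{A\,G_h(\xi)}{b\theta}\Bigl(1-\frac{\xi}{b\theta(\tau-\xi)}\Bigr)_+^h .
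\]
Fix a large constant $B$ and keep only the clusters with $b\theta\ge B$. Since $\theta\le1$, the sum of $1/b$ over them is at least $\ln(r_1/(B+1))$. As $r_1\to\infty$, (\ref{eq:log}) yields
\[
\Delta\ge(1-o(1))\,\frac A\theta\,G_h(\xi)\Bigl(1-\frac\xi{B(\tau-\xi)}\Bigr)_+^h ,
\]
uniformly over all codes. Finally, $A/\theta=(1+o(1))\,n\alpha/(r_1\cdots r_h)$. Let $B\to\infty$ and then $\xi\downarrow x$.
\end{proof}

\section{Discussion on Feasible $(\alpha,\gamma_I,\gamma_c)$}

\subsection{The Price of Exact Repair}

As in \cite{dimakis,sohn}, the functional-repair capacity $\cC_F$ is the least min-cut over all information flow graphs. Network coding attains it for any bounded number of repairs \cite{acly}. In the graph, each version of a node is an edge of capacity $\alpha$. A relay is a vertex with infinite-capacity edges from the nodes below it and an edge of capacity $\beta_\ell$ to the new node. The usual cut argument gives the following benchmark.

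\begin{prop}\label{prop:functional}
For $k=n-1$,
\[
\cC_F=\sum_{\bm y}\min\Bigl\{\alpha,\sum_\ell y_\ell\beta_\ell\Bigr\},
\]
where $\bm y$ ranges over the integer vectors with $0\le y_\ell<n_\ell$.
\end{prop}

\begin{proof}
Numbering the children of every vertex from $0$ labels the nodes by the vectors $\bm y$. Let all nodes except $\bm 0$ fail in decreasing lexicographic order, and let the collector read the replacements. When $\bm y$ is repaired, only $y_\ell$ of its level-$\ell$ helpers contain an original node. This gives a cut of the stated value.

Conversely, take any cut of finite value. Order the nodes by the creation time of their first version whose output is on the collector's side. At most one node has no such version, and it is placed last. Number the children of each vertex in decreasing order of their last node. A node labelled $\bm y\ne\bm0$ then has at least $y_\ell$ level-$\ell$ helpers that contain a later node. If its first version on the collector's side is an original one, that version contributes $\alpha$ to the cut. Otherwise the relays of those helpers are on the source's side, and it contributes at least $\min\{\alpha,\sum_\ell y_\ell\beta_\ell\}$.
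\end{proof}

\begin{corollary}\label{cor:gap}
Fix $h\ge2$, let $k=n-1$, and let $r_\ell\to\infty$ and $\beta_\ell/\alpha\to0$ for every $\ell$. Then
\[
\frac{n\alpha-\cC}{n\alpha-\cC_F}\to(h+1)!\,.
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:functional}, $n\alpha-\cC_F=\sum_{\bm y}(\alpha-\sum_\ell y_\ell\beta_\ell)_+$. This Riemann sum is asymptotic to
\[
\frac{\alpha^{h+1}}{(h+1)!\,\beta_1\cdots\beta_h}\sim\frac{n\alpha}{(h+1)!\,r_1\cdots r_h}.
\]
Apply Theorem~\ref{thm:asym} with $x=0$, noting that $n/(r_1\cdots r_h)\to\infty$.
\end{proof}

The gap is already visible in systems of moderate size. Take $L=n_I=10$, $k=99$, $\gamma_c=2\alpha$ and $\gamma_I=3\alpha$. Functional repair needs redundancy $41\alpha/9\approx4.56\alpha$. Every exact-repair code needs at least $200\alpha/27\approx7.41\alpha$, and the best linear code needs exactly $25\alpha/3\approx8.33\alpha$.

\subsection{Exchanging $\gamma_I$ for $\gamma_c$}

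Let $h=2$ and $k=n-1$. Without relays, a clustered code is an ordinary regenerating code with total download $\gamma_I+\gamma_c$. After averaging over permutations of the nodes, the optimality of layered codes \cite{tianall} shows that its redundant fraction is at least $1/(1+\gamma_I/\alpha+\gamma_c/\alpha)$. Relays replace this sum by the product in (\ref{eq:intro}). At the integer points of the linear trade-off, doubling $\alpha+\gamma_I$ halves $\alpha+\gamma_c$ at the same redundancy.

For $k=n-1$ this gain does not rest on heavy uncharged traffic. All $\Lambda_b$ in Lemma~\ref{lem:code} may be taken to be the identity. A helper cluster can then form its message at the node in the same position as the failed one, with internal traffic at most $\gamma_I$.

For smaller $k$, Theorem~\ref{thm:asym} shows a change of behavior at half the cross-cluster bandwidth of the minimum-storage point. Below that value, a single code from Lemma~\ref{lem:code} is asymptotically optimal. Above it, the optimum is reached by spending all intra-cluster bandwidth on one part of the data and storing the rest in an MDS code that uses none.

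\section{Conclusion}

Under exact repair with relays, the bandwidths at the different levels of a storage hierarchy act multiplicatively on the redundancy. The resulting trade-off was determined exactly for linear codes with $k=n-1$ or $k=n-n_I$, and to first order for arbitrary codes in a high-rate limit. In that limit, with $k=n-1$, the min-cut bound understates the redundancy by a factor $(h+1)!$. It remains open whether nonlinear codes can improve on Theorem~\ref{thm:linear} in a finite system, and what the linear capacity of a finite system is for general $k$.

\begin{thebibliography}{18}

\bibitem{dimakis}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.

\bibitem{sohn}
J.~Sohn, B.~Choi, S.~W. Yoon, and J.~Moon, ``Capacity of clustered distributed storage,'' arXiv:1610.04498, 2016; full version arXiv:1710.02821.

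\bibitem{hu}
Y.~Hu, P.~P.~C. Lee, and X.~Zhang, ``Double regenerating codes for hierarchical data centers,'' in \emph{Proc. IEEE ISIT}, 2016.

\bibitem{hou}
H.~Hou, P.~P.~C. Lee, K.~W. Shum, and Y.~Hu, ``Rack-aware regenerating codes for data centers,'' arXiv:1802.04031.

\bibitem{pam}
N.~Prakash, V.~Abdrashitov, and M.~M\'edard, ``The storage vs repair-bandwidth trade-off for clustered storage systems,'' arXiv:1701.04909.

\bibitem{layered}
C.~Tian, B.~Sasidharan, V.~Aggarwal, V.~A. Vaishampayan, and P.~V. Kumar, ``Layered exact-repair regenerating codes via embedded error correction and block designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015.

\bibitem{emt}
M.~Elyasi, S.~Mohajer, and R.~Tandon, ``Linear exact repair rate region of $(k+1,k,k)$ distributed storage systems: A new approach,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{pk}
N.~Prakash and M.~N. Krishnan, ``The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$,'' in \emph{Proc. IEEE ISIT}, 2015.

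\bibitem{duursma}
I.~M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, 2019.

\bibitem{tianall}
C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.

\bibitem{tianlin}
C.~Tian, ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.

\bibitem{sohncodes}
J.~Sohn, B.~Choi, and J.~Moon, ``Explicit constructions of MBR and MSR codes for clustered distributed storage,'' arXiv:1801.02287.

\bibitem{chenbarg}
Z.~Chen and A.~Barg, ``Explicit constructions of MSR codes for clustered distributed storage: The rack-aware storage model,'' arXiv:1901.04419.

\bibitem{zy}
Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, 1998.

\bibitem{yebarg}
M.~Ye and A.~Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, 2017.

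\bibitem{forney}
G.~D. Forney, Jr., ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \emph{SIAM J. Control}, vol.~13, no.~3, 1975.

\bibitem{det}
M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.

\bibitem{acly}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.

\end{thebibliography}

\end{document}
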